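# The cost of transmitting the predictors in sparse linear regression with quantized data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remote device that measures a sparse signal through its own matrix has to transmit that matrix with finite precision. We determine how many bits this costs when the matrix may be encoded in any way. For an $m\times n$ Gaussian matrix with $m=o(n)$, $k$-sparse signals, a polynomially small target error $\varepsilon$, and sufficiently fine measurements, the cost is

$$(1+o(1))\,nk\left(\sqrt{\log_2(n/k)}+\sqrt{\log_2(1/\varepsilon)}\right)^2$$

bits. Thus each column costs more than a description of the whole signal. We also find how the cost depends on the precision of the measurements. Rounding a suitable number of rows attains the optimum, and no vector quantizer improves the leading constant. The lower bound rests on a dimension-free inequality for Fisher information matrices.

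## I. Introduction

Compressed sensing recovers a $k$-sparse vector $\alpha\in\mathbb R^n$ from $y=A\alpha\in\mathbb R^m$, with $m<n$ [2]. In practice $y$ is quantized, and the effect of this operation has been studied extensively [3].

Cerone, Fosson and Regruto [1] consider a remote device that also generates $A$. It sends quantized versions $\mathcal Q(A)$ and $\mathcal Q(y)$ to a recovery center, which knows error bounds $\Delta_A$ and $\Delta_y$. They show that, when the signs of the signal are known, $\ell_1$ minimization consistent with these data is a linear program (LP). In this setting the matrix is by far the larger message, but its size is not examined.

Earlier analyses start from a given perturbation of the matrix. Entrywise quantization is treated in [4], bounded perturbations in [5], [6], and dithered one-bit predictors in [7]. The bits needed for $y$ are studied in [8], which also gives a counting bound for integer matrices. In [9] it is shown that $O(\log n)$ bits per entry suffice for polynomial accuracy. With the usual $O(k\log n)$ rows, this gives $O(nk\log^2n)$ bits. The closest work on arbitrary encoders is that of Ordentlich and Polyanskiy [11], who find the optimal quantization of Gaussian matrices for computing a product. Here the center already has the product and wants a sparse factor, so it need not approximate $A$ at all. We know of no earlier lower bound for general encoders in this problem.

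The goal of this paper is to find the shortest description of $A$ that permits recovery. Describing one signal to accuracy $\varepsilon$ takes about $k\log(n/k)+k\log(1/\varepsilon)$ nats, and one might expect this to be the cost of a column. We prove that it is not enough. The cost has the additional term $2k\sqrt{\log(n/k)\log(1/\varepsilon)}$, and it grows further when the measurements are coarse. As a consequence, when $\Delta_y$ is comparable to $\varepsilon$, the LP of [1] is optimal within a factor $O(\log\log n)$.

The difficulty is that an encoder may send hashes, low-order digits, or joint functions of all the columns. The residual uncertainty about $A$ can then be far from Gaussian. We construct a signal with a few entries at every scale, and show that it turns any such uncertainty into Gaussian noise, as far as the support of the remaining entries is concerned.

Several ingredients have precedents. Signals with geometrically decreasing levels appear in [9], and Fano bounds for supports in [10]. Lemma 1 follows the projection approach to Fisher information of [12]. Its role resembles that of Hochman's inverse theorem [13], but we must work with far fewer summands than dimensions. The conditioning step in Section IV-E is the pinning technique of [14].

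Section II states the problem. Section III analyzes a rounding scheme, and Section IV proves that it is optimal. Section V evaluates the formula in an example, and Section VI concludes.

## II. Problem statement

Let $A\in\mathbb R^{m,n}$ have independent $\mathcal N(0,1)$ entries. Logarithms are natural and lengths are in nats. We write

$$\Lambda=\log n,\qquad s=\log(n/k),\qquad a=\log(1/\varepsilon),\qquad p=\log(1/\Delta_y).$$

The device sends a message $W$ that depends only on $A$ and takes at most $e^L$ values. It also sends $\mathcal Q(y)=A\alpha+\delta_y$. As in [1], the center knows only that $\|\delta_y\|_\infty\le\Delta_y$. The center may also be given signs $\varsigma\in\{\pm1\}^n$ with $\varsigma_i\alpha_i\ge0$ for all $i$. It outputs $\hat x=\hat x(W,\mathcal Q(y),\varsigma)$.

A sequence of schemes is *reliable* if

$$\sup_{\|\alpha\|_0\le k,\ \|\alpha\|_2\le1}\ \mathbb P\big\{\|\hat x-\alpha\|_2>\varepsilon\text{ for some admissible }\delta_y,\varsigma\big\}\longrightarrow0 .$$

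**Problem 1.** Find the smallest $L$ for which a reliable scheme exists.

All limits are taken as $n\to\infty$, in the following regime.

**Assumption 1.** For a fixed $c>0$ and a large absolute constant $C_0$,

$$\Lambda^{11}\le k\le n^{1-c},\qquad C_0k\Lambda\le m=o(n),\qquad n^{-1/c}\le\Delta_y\le\varepsilon\le n^{-c}.$$

**Assumption 2.** $(p-a)/\log\Lambda\to\infty$.

Under Assumption 1, $s$, $a$ and $p$ are all of order $\Lambda$. Assumption 2 says that $\varepsilon/\Delta_y$ exceeds every power of $\log n$. The case $\Delta_y\asymp\varepsilon$ is covered by Corollary 1.

We will show that the solution of Problem 1 is $(1+o(1))nB^\star$, where

$$B^\star=k\min_{a<b\le p}\,b\left(1+\frac{s}{b-a}\right)=
\begin{cases}k(\sqrt a+\sqrt s)^2,& p\ge a+\sqrt{as},\\[2pt] kp\left(1+\dfrac{s}{p-a}\right),&\text{otherwise.}\end{cases}\tag{1}$$

Under both assumptions, $B^\star=\Omega(k\Lambda)$ and $B^\star=o(k\Lambda^2/\log\Lambda)$.

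## III. A rounding approach

Formula (1) has a simple interpretation. Suppose that $d$ rows are sent with precision $e^{-b}$, at a cost $db$ per column. The unknown amplitudes use up $k$ rows. Each other row gives $b-a$ nats about the positions of entries near the target accuracy, and $ks$ nats are needed.

**Result 1.** *Under Assumptions 1 and 2, there is a reliable scheme with $L=(1+o(1))nB^\star$. It rounds the entries of some rows of $A$, discards the others, and does not use the signs.*

*Proof.* Let $b$ attain the minimum in (1), and put $\beta=b-a$, so that $\log\Lambda\ll\beta=O(\Lambda)$. Fix $\eta>0$ and keep

$$d=\lceil k+(1+\eta)ks/\beta\rceil$$

rows. In this proof, $A$ and $y$ refer to these rows only. Note that $d\log\Lambda=o(k\Lambda)$, so $d\le m$.

Let $\Delta_A=e^{-b}\ge\Delta_y$, and round each entry to the nearest multiple of $2\Delta_A$. With probability $1-o(1)$ all entries have modulus at most $\Lambda$. Hence a length

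$$L=nd\,(b+O(\log\Lambda))\le(1+\eta+o(1))nB^\star$$

suffices. The center returns any $k$-sparse $x$ with $\|x\|_2\le1$ and $\|\mathcal Q(A)x-\mathcal Q(y)\|_2\le2\Lambda\sqrt d\,\Delta_A$.

The entries of $\delta_A=\mathcal Q(A)-A$ are independent, centered, and bounded by $\Delta_A$. A $d\times2k$ matrix with independent centered entries of bounded subgaussian norm has operator norm at most $C(\sqrt d+\sqrt{2k}+z)$, with probability at least $1-2e^{-z^2}$ [15]. A union bound shows that, with probability $1-o(1)$, every $2k$-sparse unit vector $h$ satisfies

$$\|Ah\|_2\le\Lambda\sqrt d,\qquad\|\delta_Ah\|_2\le\Lambda\sqrt d\,\Delta_A .\tag{2}$$

Then $\alpha$ is feasible, and every feasible $x$ satisfies $\|A(x-\alpha)\|_2\le4\Lambda\sqrt d\,\Delta_A$.

The vector $x-\alpha$ lies in one of $\binom nk$ subspaces, each spanned by $\alpha$ and $k$ coordinate vectors. Put $t=4\Lambda e^{-\beta}$. The unit sphere of each subspace has a $(t/\Lambda)$-net of size at most $(3\Lambda/t)^{k+1}$. For a fixed unit vector $h$, we have $\mathbb P\{\|Ah\|_2\le2t\sqrt d\}\le(Ct)^d$. The probability that this occurs at some net point is at most

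$$\exp\big(ks-(d-k-1)\beta+O(d\log\Lambda)\big)\le\exp\big(-\eta ks+o(k\Lambda)\big)\to0 .$$

Otherwise, (2) gives $\|Ah\|_2\ge t\sqrt d\,\|h\|_2$ on all the subspaces. Therefore $\|x-\alpha\|_2\le4\Lambda\Delta_A/t=\varepsilon$. Finally, let $\eta\to0$ slowly. ∎

**Remark 1.** The same proof, with $2d$ rows and the $\binom n{2k}$ coordinate subspaces, recovers all $k$-sparse signals in the unit ball simultaneously, at twice the cost.

## IV. Analysis of optimality

**Theorem 1.** *Under Assumptions 1 and 2, every reliable scheme satisfies $L\ge(1-o(1))\,nB^\star$.*

The proof uses only the inequality $I(W;A)\le L$. It therefore also covers shared randomness and variable-length codes.

We first study a model in which some columns are independent with a common, arbitrary law. Lemma 2 shows that a certain Gaussian noise can be added to this model at negligible cost. Lemma 3 bounds the information that survives the noise. We then reduce a general encoder to this model.

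### A. Preliminaries

We denote the standard Gaussian law by $\gamma$, relative entropy by $D$, and differential entropy by $h$. For a random vector, $\|g\|=(\mathbb E\|g\|_2^2)^{1/2}$. We use three standard facts.

**(F1)** Let $(H,V)$ be at relative entropy $D_0$ from a law under which $H$ is independent of $V$ and is centered Gaussian with covariance at most $\zeta^2I$. Then $\|\mathbb E[H|V]\|^2\le2\zeta^2D_0$. This follows from the chain rule and the variational formula for relative entropy, applied to linear functions.

**(F2)** If $Z\sim\gamma$ is independent of $H$ and $0\le t\le1$, then $D(tH+\sqrt{1-t^2}Z\,\|\,\gamma)\le t^2D(H\|\gamma)$. This is a form of the Gaussian logarithmic Sobolev inequality [16].

**(F3)** Let $Y$ have finite second moments, let $u$ be a side variable, and fix a reference law $\mathcal N(y_0,\Gamma)$. For $\Sigma\succ0$ and an independent $Z\sim\gamma$, put $\tilde Y=Y+\Sigma^{1/2}Z$ and

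$$\mathcal D(\Sigma)=\mathbb E_u\,D\big(\mathrm{Law}(\tilde Y|u)\,\|\,\mathcal N(y_0,\Gamma+\Sigma)\big),$$

$$g=\mathbb E[Z|\tilde Y,u]-\Sigma^{1/2}(\Gamma+\Sigma)^{-1}(\tilde Y-y_0),\qquad K(\Sigma)=\mathbb E\,gg^T.$$

The relative score of $\tilde Y$ is $-\Sigma^{-1/2}g$. The matrix de Bruijn identity (see [17]) gives

$$\nabla\mathcal D(\Sigma)=-\tfrac12\Sigma^{-1/2}K(\Sigma)\Sigma^{-1/2}.$$

Moreover, for $0<\tau<\tau'$,

$$\frac{\tau'-\tau}{2\tau'}\operatorname{tr}K(\tau'\Sigma)\le\mathcal D(\tau\Sigma)-\mathcal D(\tau'\Sigma)\le\frac{\tau'-\tau}{2\tau}\operatorname{tr}K(\tau\Sigma).\tag{3}$$

To see this, take coordinates in which $\Sigma=I$. The relative score at $\tau'$ is the contraction $(\Gamma+\tau I)(\Gamma+\tau'I)^{-1}$ applied to a conditional expectation of the relative score at $\tau$. Hence $\operatorname{tr}K(\tau\Sigma)/\tau$ is nonincreasing, and (3) follows by integration.

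### B. A decoupled model

Fix $\eta\in(0,1/10)$. Implicit constants may depend on $c$ and $\eta$. Set

$$\theta=\Lambda^{-2},\quad\kappa=\Lambda^{-3},\quad r=\lceil\Lambda^8\rceil,\quad J=\lceil\Lambda p\rceil,\quad\rho=\Lambda\varepsilon,\quad\sigma=\Delta_y/\Lambda,$$

$$v_l=\Lambda^{-6}e^{-l/\Lambda}\quad(0\le l\le J).$$

Let $R=r(J+1)=O(\Lambda^{10})=o(k)$ and $k'=k-R$. Let $n'$ be the largest multiple of $k'$ not exceeding $\eta n$.

Choose $S\subset\{1,\dots,n'\}$ uniformly among the sets of size $k'$. Given $S$, let $u\in\mathbb R^{n'}$ be uniform on the sphere of radius $\rho$ supported on $S$. For every random matrix $A'$ with $n'$ columns, independent of $u$,

$$\mathbb E_u\,D\big(\mathrm{Law}(A'u/\rho\,|\,u)\,\|\,\gamma\big)\le D(A'\|\gamma)/n'.\tag{4}$$

Indeed, partition the coordinates at random into blocks of size $k'$, and take a uniformly random orthonormal basis in each block. Every basis vector is distributed as $u/\rho$. Rotation invariance of $\gamma$ and superadditivity of relative entropy with respect to a product measure give (4).

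Given laws $\mu$ on $\mathbb R^m$ and $\nu$ on $\mathbb R^{m,n'}$, consider

$$Y=\sum_{l=0}^Jv_l\sum_{j=1}^rX_{l,j}+A'u+\sigma Z_0 .\tag{5}$$

Here $X_{l,j}\sim\mu$, $A'\sim\nu$, $Z_0\sim\gamma$ and $u$ are all independent. Until Section IV-E we assume

$$B:=D(\mu\|\gamma)\le B^\star\le k\Lambda^2,\qquad B':=D(\nu\|\gamma)/n'\le k\Lambda^3 .\tag{6}$$

All estimates are uniform over such $\mu$ and $\nu$.

The symbols $\mathcal D,K,g$ now refer to $Y$ in (5), with side variable $u$ and reference law $\mathcal N(\mathbb EY,\operatorname{Cov}Y)$. The symbols $\mathcal D_\mu,K_\mu$ refer to one vector of law $\mu$, with no side variable and reference law $\gamma$.

### C. A Gaussian noise that can be added at negligible cost

The first lemma compares the sum with a single summand. Its constants do not depend on $m$.

**Lemma 1.** *Suppose that $K(\Sigma)\preceq\kappa I$. Let $\Pi$ be the orthogonal projection onto the span of some eigenvectors of $\Sigma$ whose eigenvalues are at most $v_l^2\Lambda^{-16}$. Then*

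$$\sqrt{\operatorname{tr}\Pi K(\Sigma)}\le(\sqrt\kappa+2\theta)\sqrt{\operatorname{tr}K_\mu(\theta^2\Sigma/v_l^2)}+O(\sqrt k\,\Lambda^{-2}).$$

*Moreover, $\operatorname{tr}K_\mu(\Sigma')\le2B$ for every $\Sigma'\succ0$.*

*Proof.* Write $K=K(\Sigma)$, $\Sigma'=\theta^2\Sigma/v_l^2$ and $q^2=\operatorname{tr}K_\mu(\Sigma')$. Split $Z=\theta Z'+\sqrt{1-\theta^2}Z''$, with $Z',Z''$ independent standard Gaussian vectors. Using the same $Z'$ for all $j\le r$, set

$$\tilde X_j=X_{l,j}+\Sigma'^{1/2}Z',\qquad M=\Sigma'^{1/2}(I+\Sigma')^{-1},\qquad g_j=\mathbb E[Z'|\tilde X_j]-M\tilde X_j .$$

Then $\|g_j\|=q$. When $\mu=\gamma$, the vector $Z'-M\tilde X_j$ is independent of $\tilde X_j$ and has covariance at most $I$. Thus (F1) gives $q^2\le2B$. This argument applies to any $\Sigma'$, which proves the last assertion.

The reference law has the mean and covariance of $Y$. Hence $g$ is orthogonal to all affine functions of $\tilde Y$. In particular, $\mathbb Eg=0$ and $\mathbb E\,gZ^T=K$. Also, the pair $(\tilde Y-v_l\tilde X_j,u)$ is independent of $(X_{l,j},Z')$, so $Z'$ is independent of $(\tilde Y,u)$ given $\tilde X_j$. Therefore

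$$\theta\|\Pi g\|^2=\mathbb E\langle\Pi g,Z'\rangle=\mathbb E\langle\Pi g,g_j\rangle+\mathbb E\langle\Pi g,M\tilde X_j\rangle.\tag{7}$$

We average the first term on the right over $j$. Given $Z'$, the vectors $g_j$ are independent and identically distributed. Their average $\bar g$ differs from $\psi(Z')=\mathbb E[g_1|Z']$ by at most $q/\sqrt r\le\theta^2q$ in norm.

Expand $\psi(z)=\psi_0+M_1z+\psi_2(z)$, where $\psi_2$ contains the Hermite components of degree at least two. Conditioning $Z'$ on $Z$ multiplies the component of degree $i$ by $\theta^i$. Thus

$$\mathbb E[\psi(Z')|Y,u,Z]=\psi_0+\theta M_1Z+\tilde\psi(Z),\qquad\|M_1\|_F\le q,\quad\|\tilde\psi(Z)\|\le\theta^2q .$$

Since $K\preceq\kappa I$, we have $\|\Pi K\|_F\le\sqrt\kappa\,\|\Pi g\|$. Consequently,

$$\mathbb E\langle\Pi g,\bar g\rangle\le\theta q\|\Pi K\|_F+2\theta^2q\|\Pi g\|\le\theta(\sqrt\kappa+2\theta)\,q\,\|\Pi g\|.\tag{8}$$

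For the last term of (7), compare with the model in which $\mu$ and $\nu$ are standard Gaussian. There $(\tilde X_j,\tilde Y)$ is centered Gaussian given $u$, with a law that does not depend on $u$, because $\|u\|_2=\rho$. Let $H$ be $\Pi M\tilde X_j$ minus its linear regression on $\tilde Y$ in that model.

In the Gaussian model, $H$ is independent of $(\tilde Y,u)$ and has covariance at most $\Pi\Sigma'\Pi\preceq\theta^2\Lambda^{-16}I$. By (4) and data processing, the actual law of $(H,\tilde Y,u)$ is at relative entropy at most $RB+B'=O(k\Lambda^{12})$ from its law in that model. Orthogonality of $g$ to linear functions of $\tilde Y$ and (F1) give

$$\mathbb E\langle\Pi g,M\tilde X_j\rangle=\mathbb E\big\langle\Pi g,\mathbb E[H|\tilde Y,u]\big\rangle\le O(\theta\sqrt k\,\Lambda^{-2})\,\|\Pi g\|.$$

Insert this bound and (8) into (7), and divide by $\theta\|\Pi g\|$. ∎

**Lemma 2.** *There is a matrix $0\prec\Sigma\preceq\varepsilon I$ with the following properties. Let $\Sigma_1\le\dots\le\Sigma_d$ be its eigenvalues smaller than $\varepsilon$, and put $b_i=\min\{p,\frac12\log(1/\Sigma_i)\}$. Then*

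$$I(S;Y)\le I(S;Y+\Sigma^{1/2}Z)+O(k),\tag{9}$$

$$\sum_{i\le d}b_i\le(1+o(1))B+o(k\Lambda).\tag{10}$$

*Proof.* For $0<\lambda\le\varepsilon$, define

$$\Psi(\lambda)=\max_{0\prec\Sigma\preceq\lambda I}\Big\{\mathcal D(\Sigma)+\frac\kappa2\log\det(\Sigma/\lambda)\Big\}.$$

The maximum is attained, since $\mathcal D$ is continuous and $0\le\mathcal D\le\mathcal D(0)<\infty$. Let $\Sigma^{(\lambda)}$ be a maximizer.

The gradient of the objective is $\frac12\Sigma^{-1/2}(\kappa I-K)\Sigma^{-1/2}$. Any small decrease of $\Sigma^{(\lambda)}$ is feasible, and so is a small increase along an eigenvector with eigenvalue below $\lambda$. Hence

$$K(\Sigma^{(\lambda)})\preceq\kappa I,\qquad w^TK(\Sigma^{(\lambda)})w=\kappa\ \text{ for each such unit eigenvector }w.\tag{11}$$

We take $\Sigma=\Sigma^{(\varepsilon)}$.

*Proof of (9).* Since $\varepsilon\le v_0^2\Lambda^{-16}$, Lemma 1 applies with $l=0$ and $\Pi=I$. Together with (6), it gives $\operatorname{tr}K(\Sigma^{(\lambda)})=O(k/\Lambda)$. Testing $2\Sigma^{(\lambda)}$ in the definition of $\Psi(2\lambda)$ and using (3), we obtain

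$$\Psi(2\lambda)\ge\Psi(\lambda)-O(k/\Lambda)\qquad(\lambda\le\varepsilon/2).$$

For $\lambda\le\sigma^2/m$, the term $\sigma Z_0$ in (5) gives

$$\mathcal D(0)-\mathcal D(\lambda I)\le h(Y+\sqrt\lambda Z|u)-h(Y|u)\le\tfrac m2\log(1+\lambda/\sigma^2)\le\tfrac12 .$$

Thus $\Psi(\lambda)\ge\mathcal D(0)-\frac12$ for such $\lambda$. After $O(\Lambda)$ doublings we reach $\varepsilon$, and find

$$\mathcal D(\Sigma)\ge\Psi(\varepsilon)\ge\mathcal D(0)-O(k).$$

By the chain rule, $\mathcal D(0)-\mathcal D(\Sigma)$ is the mean relative entropy of $\mathrm{Law}(Y|\tilde Y,u)$ from the reference conditional law of $Y$ given $\tilde Y$. The latter does not depend on $u$, so this quantity is at least $I(u;Y|\tilde Y)$. In turn, $I(u;Y|\tilde Y)\ge I(S;Y)-I(S;\tilde Y)$. This proves (9).

*Proof of (10).* Let $N_l$ be the number of $i\le d$ with $\Sigma_i\le v_l^2\Lambda^{-16}$. For the corresponding projection, (11) gives $\operatorname{tr}\Pi K=\kappa N_l$. Put $\tau_l=\theta^2/v_l^2$. Lemma 1, divided by $\sqrt\kappa$, reads

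$$\sqrt{N_l}\le(1+2\Lambda^{-1/2})\sqrt{\operatorname{tr}K_\mu(\tau_l\Sigma)}+O(\sqrt{k/\Lambda}).$$

Hence $N_l\le(1+o(1))\operatorname{tr}K_\mu(\tau_l\Sigma)+o(k)$. Since $\tau_l/\tau_{l-1}=e^{2/\Lambda}$, (3) gives

$$B\ge\mathcal D_\mu(\tau_0\Sigma)\ge\frac{1-e^{-2/\Lambda}}2\sum_{l=1}^J\operatorname{tr}K_\mu(\tau_l\Sigma).$$

Therefore $\sum_{l=1}^JN_l\le(1+o(1))\Lambda B+o(k\Lambda^2)$.

Each $i\le d$ is counted by at least $\Lambda(b_i-14\log\Lambda)-1$ of the numbers $N_1,\dots,N_J$. This count is $(1-o(1))\Lambda b_i$, because $b_i\ge a/2$. Inequality (10) follows. ∎

### D. The information on the support

Call $A'\in\mathbb R^{m,n'}$ *regular* if $\|A'\|_{\rm op}\le3\sqrt{n'}$ and, for every unit vector $w$, at most $2\eta n'$ of its columns satisfy $|\langle w,A'_j\rangle|\le\eta$.

A standard Gaussian matrix is regular with probability $1-o(1)$. Indeed, each of these slabs has Gaussian measure at most $\eta$, and the slabs form a class of VC dimension $O(m)$. The expected uniform deviation of their empirical frequencies is therefore $O(\sqrt{m/n'})=o(1)$ [15]. The norm bound follows from $\|A'\|_{\rm op}\le\sqrt m+\sqrt{n'}+z$, which holds with probability at least $1-e^{-z^2/2}$. This is the step that needs $m=o(n)$.

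**Lemma 3.** *In model (5)–(6), suppose that $A'$ is regular with probability $1-o(1)$ and that $I(S;Y)\ge ks-o(k\Lambda)$. Then $B\ge(1-7\eta-o(1))B^\star$.*

*Proof.* Work in an eigenbasis of the matrix $\Sigma$ of Lemma 2. Since $b_i\ge a/2$, (10) gives $d=O(B^\star/\Lambda)$. Thus $d\log\Lambda=o(k\Lambda)$.

Removing the independent vectors $X_{l,j}$ can only increase the information about $S$. By (9),

$$I(S;Y')\ge ks-o(k\Lambda),\qquad Y'=A'u+G,\quad G\sim\mathcal N(0,\Sigma+\sigma^2I).$$

Split $Y'$ into its first $d$ coordinates $Y'_1$ and the rest $Y'_2$. Let $\Phi$ consist of the first $d$ rows of $A'$. Since $\Phi$ is independent of $S$, and the two blocks of $G$ are independent,

$$I(S;Y')\le I(S;Y'_1|\Phi)+I(u,\Phi;Y'_2).$$

The noise in $Y'_2$ has covariance $(\varepsilon+\sigma^2)I$. Apply (F2), and then (4), conditionally on $\Phi$. The chain rule for $D(\nu\|\gamma)$ gives

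$$I(u,\Phi;Y'_2)\le(\rho^2/\varepsilon)B'=\Lambda^2\varepsilon B'=o(k).$$

The values of $\Phi$ that do not come from a regular matrix contribute $o(k\Lambda)$, since $H(S)\le k\Lambda$. We now fix any other value of $\Phi$.

Put $w_i^2=\Sigma_i+\sigma^2$. Then $\log(\rho/w_i)=b_i-a+O(\log\Lambda)$. Let $d_1$ be the number of $i\le d$ with $b_i>a$. We have $\mathbb E\,uu^T=\rho^2I/n'$, and the rows of $\Phi$ have norm at most $3\sqrt{n'}$. The Gaussian channel bound yields

$$I(u;Y'_1)\le\sum_{i\le d}\tfrac12\log(1+9\rho^2/w_i^2)\le\sum_{i\le d_1}(b_i-a)+o(k\Lambda).\tag{12}$$

Next we show that part of this information concerns only the amplitudes. Let $d_0=\min\{d_1,\lfloor(1-7\eta)k'\rfloor\}$. Let $\Phi_S$ be the submatrix formed by the first $d_0$ rows and the columns in $S$.

Draw these columns one at a time, without replacement. While the previously accepted columns span a subspace of codimension $i\ge1$ in $\mathbb R^{d_0}$, accept the new column if its distance from that subspace is at least $\eta\sqrt{i/2}$. By regularity, its inner product with each vector of an orthonormal basis of the complement has modulus at most $\eta$ with conditional probability at most $3\eta$. By Markov's inequality, the column is accepted with conditional probability at least $1-6\eta$.

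Thus $d_0$ columns are accepted with probability $1-o(1)$. In that case,

$$\det(\Phi_S\Phi_S^T/k')\ge(\eta^2/2)^{d_0}\,d_0!/(k')^{d_0}\ge e^{-O(k)}.$$

Any $d_0\le k'-2$ orthonormal coordinates of a uniform point on the sphere of radius $\rho$ in $\mathbb R^{k'}$ have joint density at most $(\sqrt{k'}/\rho)^{d_0}$. For each such support $S$, it follows that $h(\Phi_Su_S)\ge d_0\log\rho-O(k)$. Adding independent noise does not decrease entropy. Keeping only the first $d_0$ outputs, and using nonnegativity of information for the other supports, we obtain

$$I(u;Y'_1|S)\ge\sum_{i\le d_0}(b_i-a)-o(k\Lambda).\tag{13}$$

Since $I(S;Y'_1)=I(u;Y'_1)-I(u;Y'_1|S)$, subtracting (13) from (12) gives

$$\sum_{d_0<i\le d_1}(b_i-a)\ge(1-o(1))ks .$$

In particular $d_1>d_0=\lfloor(1-7\eta)k'\rfloor$. Let $b\in(a,p]$ be the average of $b_{d_0+1},\dots,b_{d_1}$. Then $d_1-d_0\ge(1-o(1))ks/(b-a)$. The $b_i$ are nonincreasing, so

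$$\sum_{i\le d}b_i\ge d_1b\ge(1-7\eta-o(1))\,kb\left(1+\frac s{b-a}\right)\ge(1-7\eta-o(1))B^\star .$$

Comparison with (10) completes the proof. ∎

### E. Proof of Theorem 1

We may assume $L\le nB^\star$. Let $A'$ be the first $n'$ columns of $A$, and let $X_1,X_2,\dots$ be the other columns in a uniformly random order. These vectors are independent standard Gaussian vectors, independent of $A'$. They are exchangeable given $(W,A')$.

*Step 1: conditioning.* With $u$ independent of all these variables, define

$$f(t)=I(X_{t+1};W,X_{\le t}),\qquad F(t)=I(A'u;W,X_{\le t}\,|\,u).$$

Both functions are nondecreasing, the first by exchangeability. The chain rule gives $\sum_{t<n-n'}f(t)\le L$. Also, $I(A';W,X_{\le t})\le L$. Using (4) for $F$, we find

$$f(t)\le\frac L{(1-2\eta)n},\qquad F(t)\le\frac L{n'}\qquad(t\le\eta n).\tag{14}$$

By the pigeonhole principle, there is $t$ with $t+R\le\eta n$ such that $f+F$ increases by $O(RB^\star/n)$ between $t$ and $t+R$. Fix this $t$, and put

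$$\Omega=(W,X_{\le t}),\qquad\mu=\mathrm{Law}(X_{t+1}|\Omega),\qquad\nu=\mathrm{Law}(A'|\Omega).$$

Compare the law of $(\Omega,u,X_{t+1},\dots,X_{t+R},A'u)$ with the *decoupled* law. In the latter, given $\Omega$, the $R$ columns are independent with law $\mu$, and are independent of $u$ and of $A'\sim\nu$. By the chain rule and exchangeability, the relative entropy between the two laws equals

$$\sum_{i=0}^{R-1}\big(f(t+i)-f(t)\big)+F(t+R)-F(t)=O(R^2B^\star/n)=o(1).$$

By Pinsker's inequality, their total variation distance is $o(1)$.

*Step 2: the signal.* Let $\alpha$ equal $u$ on the first $n'$ coordinates. At the positions of $X_{t+1},\dots,X_{t+R}$, place the values $v_0,\dots,v_J$, each repeated $r$ times. Set the other entries to zero. Then $\alpha$ is $k$-sparse and independent of $(A,W)$, and $\|\alpha\|_2^2\le\rho^2+Rv_0^2\le1$.

Take $\delta_y=\sigma Z_0$, which is admissible with probability $1-o(1)$. Let $\varsigma$ equal the signs of $u$ on $S$, independent random signs on the rest of the first $n'$ coordinates, and $+1$ elsewhere.

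Under the decoupled law, given $\Omega$, the measurement vector is exactly (5). By reliability and Step 1, the center estimates $u$ within $\varepsilon$ with probability $1-o(1)$ under that law.

We have $\mathbb EB'\le L/n'=O(k\Lambda^2)$. By Markov's inequality, outside a set of values of $\Omega$ of probability $o(1)$, the following hold:

- $B'\le k\Lambda^3$;
- $A'\sim\nu$ is regular with probability $1-o(1)$;
- the center estimates $u$ within $\varepsilon$ with conditional probability $1-o(1)$.

Fix such a value of $\Omega$.

*Step 3: the support.* Threshold the estimate of $u$ at $\varepsilon\sqrt{\Lambda/k'}$. When the estimation error is at most $\varepsilon$, at most $k'/\Lambda$ of its coordinates exceed this level. Since $\rho=\Lambda\varepsilon$, a given nonzero entry of $u$ has modulus below twice this level with probability $O(\Lambda^{-1/2})$.

Hence, with probability $1-o(1)$, the thresholded support differs from $S$ in $o(k)$ positions. Fano's inequality gives

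$$I(S;Y,\varsigma)\ge\log\binom{n'}{k'}-o(k\Lambda)\ge ks-o(k\Lambda).$$

Moreover, $I(S;\varsigma|Y)\le I(u;\varsigma)\le k\log2$. Thus $I(S;Y)\ge ks-o(k\Lambda)$.

Either $B>B^\star$, or Lemma 3 applies. In both cases $B\ge(1-7\eta-o(1))B^\star$. Finally, $\mathbb EB=f(t)$, so (14) yields

$$L\ge(1-2\eta)(1-7\eta-o(1))\,nB^\star .$$

Since $\eta$ is arbitrary, the theorem follows. ∎

### F. Consequence for the linear program

For a given sign pattern, the LP of [1] is

$$\min\|x\|_1\quad\text{s.t.}\quad\|\mathcal Q(A)x-\mathcal Q(y)\|_\infty\le\Delta_A\|x\|_1+\Delta_y,\quad\varsigma_ix_i\ge0 .\tag{15}$$

**Corollary 1.** *Let Assumption 1 hold, with $\Delta_y=\varepsilon/C_1$ for a large absolute constant $C_1$. Rounding $O(k\log n)$ rows and solving (15) is reliable with $L=O(nk\log^2n)$. Every reliable scheme has*

$$L=\Omega\big(nk\log^2n/\log\log n\big).$$

*Proof.* Keep $d=\lfloor C_0k\Lambda\rfloor$ rows and round them with $\Delta_A=\Delta_y/\sqrt k$. This costs $O(\Lambda)$ nats per entry. The signal is feasible in (15), so a solution $x$ satisfies $\|x\|_1\le\|\alpha\|_1\le\sqrt k$. Therefore $\|A(x-\alpha)\|_\infty\le4\Delta_y$ on these rows.

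With probability $1-o(1)$, the robust null space property of Gaussian matrices [2] gives $\|x-\alpha\|_2\le C\|A(x-\alpha)\|_2/\sqrt d$ whenever $\alpha$ is $k$-sparse and $\|x\|_1\le\|\alpha\|_1$. The error is thus at most $4C\Delta_y\le\varepsilon$.

For the lower bound, suppose that $\xi=L\log\Lambda/(nk\Lambda^2)\to0$ along a subsequence. Put $\omega=\min\{\xi^{-1/2},\log\Lambda\}$. The scheme remains reliable with the smaller error bound $\varepsilon\Lambda^{-\omega}$, which satisfies both assumptions after decreasing $c$. Theorem 1 gives

$$L\ge(1-o(1))\frac{nk\,as}{\omega\log\Lambda}.$$

Hence $\xi\omega$ is bounded away from zero, contradicting $\xi\omega\le\sqrt\xi$. ∎

**Remark 2.** When $\Delta_y\le\varepsilon n^{-c}$, the optimal cost is $\Theta(nk\log n)$. Finer measurements thus save a logarithmic factor on the description of the matrix. The saving stops at $p=a+\sqrt{as}$.

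## V. Numerical results

We evaluate (1) for $k=n^{1/2}$ and $\varepsilon=n^{-1/2}$. The entries below are leading-order values given by Result 1 and Theorem 1, not simulations.

| $\Delta_y$ | Rows kept | $\Delta_A$ | Bits per column |
|---|---|---|---|
| $n^{-0.55}$ | $11k$ | $n^{-0.55}$ | $6.05\,k\log_2n$ |
| $n^{-0.6}$ | $6k$ | $n^{-0.6}$ | $3.6\,k\log_2n$ |
| $n^{-0.75}$ | $3k$ | $n^{-0.75}$ | $2.25\,k\log_2n$ |
| $n^{-1}$ or a smaller power | $2k$ | $n^{-1}$ | $2\,k\log_2n$ |

One signal can be described with about $k\log_2n$ bits in this example. Even with fine measurements, each column of the matrix costs twice as much.

## VI. Conclusions

We have determined, with its leading constant, the number of bits needed to transmit a Gaussian predictor matrix for sparse recovery. The lower bound holds for every encoder of the matrix, even when the center knows the signs of the signal. It is attained by scalar rounding of a suitable number of rows.

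Some cases remain open. The lower bound assumes $m=o(n)$ and polynomial measurement precision, so it does not cover exact measurements. For simultaneous recovery of all sparse signals, our bounds differ by a factor of two. Finally, the decoder of Result 1 searches over supports, and we do not know whether an efficient decoder can attain its cost.
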